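# Exact Deviation Bounds for Bivariate Splines in Spatial Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear regression of a real response on a random surface, with a slope in a Sobolev ball and sub-Gaussian noise. We determine the smallest $L_2$ error that can be guaranteed with probability $1-e^{-t}$, constant included, and construct a bivariate spline estimator that attains it. The relative error of our formula tends to zero as $t\to\infty$, uniformly in the sample size, and is $O(t^{-1/10})$ for bounded surfaces. No eigenvalue decay or alignment condition is imposed on the covariance. In particular, we obtain the best possible exponential rate of convergence in probability to the slope. This rate depends on the law of the surfaces, and not only on their covariance.

## 1 Introduction

Satellites and monitoring networks record quantities that vary over a geographical region, and each record may be viewed as a random surface. The simplest model relating such a surface $X$, defined on a polygonal domain $\mathcal D\subset\mathbf R^2$, to a real response $Y$ is

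$$Y=\langle g,X\rangle+\varepsilon=\int_{\mathcal D}g(s)X(s)\,ds+\varepsilon .\tag{1}$$

The slope $g$ is to be estimated from $n$ independent copies of $(X,Y)$.

Guillas and Lai [5] estimated $g$ by least squares, with or without a penalty, in a space of bivariate splines over a fixed triangulation. Their main theorem concerns bounded surfaces and bounded or Gaussian noise. It bounds the probability that the relative distance between the estimator and its population version exceeds $\delta$. The leading term is $4m^2\exp(-cn\delta^2/(\kappa^2m^2))$, where $m$ is the dimension of the spline space and $\kappa$ is a condition number. This exponent degenerates as the triangulation is refined, and $L_2$ convergence to $g$ itself was left open there.

Optimal orders of convergence in model (1), for estimation or prediction, are known under various spectral assumptions [1, 3, 6, 22], and recently also for noisy discrete observations [21]. Meister [13] obtained sharp constants for the mean squared error through an equivalence with white noise. Pathak, Wainwright and Xiao [16] found the minimax mean squared error over an ellipsoid, up to a constant factor, for general random designs. These results do not determine how small the probability of a given error can be made.

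The closest work on that question is by El Hanchi, Maddison and Erdogdu [4], who found the exact minimax quantiles for an unconstrained parameter in finite dimension. The methods of [12] give minimax quantiles up to constant factors, and large deviation efficiency is studied in [9, 18]. For ellipsoids, linear estimators are known to be asymptotically minimax in mean square in diagonal models [17], nearly minimax in general ones [8], and optimal against deterministic noise [14].

We show that over a Sobolev ball $\|g\|_\nu\le R$ the minimax $(1-e^{-t})$-quantile of the $L_2$ error is

$$(1+o(1))\max\{\rho_n(t),\omega_n(t)\}\qquad\text{as }t\to\infty,\text{ uniformly in }n .$$

Here $\rho_n(t)$ is the value of a log-determinant program involving the covariance, and $\omega_n(t)$ is a modulus of continuity involving the law of $X$ (Theorem 4.1). The result covers bounded surfaces, Gaussian surfaces and surfaces of bounded kurtosis. For a fixed accuracy $\delta<R$ and $N(0,\sigma^2)$ noise, our spline estimator satisfies

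$$\sup_{\|g\|_\nu\le R}P(\|\widehat S_\delta-g\|>\delta)=e^{-n\mathcal I(\delta)+o(n)},\qquad \mathcal I(\delta)=\min_{\|h\|_\nu\le R,\ \|h\|\ge\delta}-\log Ee^{-\langle h,X\rangle^2/2\sigma^2},$$

however fast the triangulation is refined, and no estimator has a larger exponent (Theorem 4.2).

Like those of [5], our estimator is a spline depending linearly on the responses, but its weights are chosen differently. It uses $R$, $\sigma$ and $\delta$, and no knowledge of the law of $X$. The upper bounds hold for all conditionally sub-Gaussian noise. The lower bounds are proved for Gaussian noise, which is therefore asymptotically least favourable in this class.

Section 2 recalls the facts on splines that we need. Section 3 treats a fixed design, and Section 4 proves the main results. Discretely observed surfaces are considered in Section 5. Section 6 shows that both terms of the maximum are needed.

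## 2 Preliminary on Splines and Sobolev Balls

Let $\mathcal D$ be a bounded polygonal domain with Lipschitz boundary, and let $\triangle$ be a triangulation of $\mathcal D$ with longest edge $|\triangle|$. The space $S_d^r(\triangle)$ consists of the $C^r$ piecewise polynomials of degree $d$ over $\triangle$. We take $d\ge3r+2$ and an integer $1\le\nu\le d+1$. We write $\|\cdot\|$ for the $L_2(\mathcal D)$ norm, $\|h\|_\nu^2=\sum_{i+j\le\nu}\|D_1^iD_2^jh\|^2$, and $\Pi$ for the $L_2$ projection onto $S_d^r(\triangle)$.

**Theorem 2.1** ([10]). *For $h\in W_2^\nu(\mathcal D)$ we have $\|h-\Pi h\|\le C|\triangle|^\nu\|h\|_\nu$, where $C$ depends only on $d$, $\mathcal D$ and the smallest angle of $\triangle$.*

Replacing $(g,X,Y)$ by $(g/R,RX/\sigma,Y/\sigma)$, we assume from now on that $R=\sigma=1$. Put

$$\mathcal G=\{g:\|g\|_\nu\le1\},\qquad \beta=\sup_{g\in\mathcal G}\|g-\Pi g\|\le C|\triangle|^\nu .$$

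Since $W_2^\nu$ is compactly embedded in $L_2$, we have $\mathcal G=\{B\theta:\|\theta\|\le1\}$ for a compact positive operator $B$ on $L_2$. Let $\psi_j$ be its orthonormal eigenfunctions and $1=b_1\ge b_2\ge\cdots>0$ its eigenvalues, with $\psi_1$ constant. Theorem 2.1 on uniformly refined triangulations and the min-max principle give $b_j\le Cj^{-\nu/2}$. We denote by $\Pi_k$ the projection onto $\mathcal V_k=\mathrm{span}\{\psi_1,\dots,\psi_k\}$.

We shall often use the following elementary fact: if $A_1^*A_1\preceq A_2^*A_2$, then $A_1=JA_2$ for a contraction $J$.

## 3 Approximation of Linear Functionals for a Fixed Design

In this section $A$ and $B$ are arbitrary bounded operators defined on the same real Hilbert space, $F=A^*A$, and all constants are absolute. We observe $y=A\theta+\xi$ with $\|\theta\|\le1$ and estimate $B\theta$.

For an operator $W$ of finite rank and $\lambda,\mu>0$, put

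$$N=WW^*/\lambda,\qquad G=B-WA,\qquad L=-\log\det(I-N).$$

Call $(W,\lambda,\mu)$ *admissible* if $\|N\|<1$ and $N+GG^*/\mu\preceq I$. Define

$$\Phi_t=\mu+2\lambda t+\lambda L,\qquad \rho(F,B,t)^2=\inf\{\Phi_t:(W,\lambda,\mu)\text{ admissible}\}.\tag{2}$$

We omit $B$ when it is understood. Since $\|B\|\le\sqrt\mu+\sqrt\lambda\|A\|$ for admissible triples, $\rho>0$ unless $B=0$. Criteria of this kind, and their duality with relative entropy, are familiar in robust filtering [11]. The first lemma uses the Gaussian linearization of [7].

**Lemma 3.1** *Suppose that $y$ and $B\theta$ lie in finite-dimensional spaces and that $Ee^{\langle a,\xi\rangle}\le Ke^{\|a\|^2/2}$ for all $a$. For every admissible triple, $\|\theta\|\le1$ and $x>0$,*

$$P(\|Wy-B\theta\|>x)\le K\exp\Big(-\frac{x^2-\mu}{2\lambda}+\frac L2\Big).$$

**Proof.** Let $z$ be an independent standard Gaussian vector. Then

$$Ee^{\|G\theta-W\xi\|^2/2\lambda}=Ee^{\langle z,G\theta-W\xi\rangle/\sqrt\lambda}\le KEe^{\langle z,G\theta\rangle/\sqrt\lambda+\langle z,Nz\rangle/2}=Ke^{L/2+\|(I-N)^{-1/2}G\theta\|^2/2\lambda}.$$

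Admissibility gives $\|(I-N)^{-1/2}G\|^2\le\mu$. Now apply Markov's inequality. ■

**Lemma 3.2** *Let $c\ge1$ and $\tau>0$.*

*(a) $\rho$ depends on $A$ only through $F$, and is nonincreasing in $F$ and nondecreasing in $t$. It does not increase when $B$ is multiplied on the left by an orthogonal projection.*

*(b) Both $\rho(F/c,t)$ and $\rho(F,ct)$ are at most $\sqrt c\,\rho(F,t)$.*

*(c) $\rho(F,t)\le\rho(F+\tau I,t+\tau/2)$.*

*(d) $\rho(F,B,t)\le\rho(F,B',t)+\|B-B'\|$.*

*(e) If $\rho_+=\rho(F+\tau B^*B,t)<\sqrt{2t/\tau}$, then $\rho(F,t)\le\rho_+/(1-\rho_+\sqrt{\tau/2t})$.*

**Proof.** For (a), multiply $W$ on the right by a contraction, or on the left by the projection. For (b), use the triple $(\sqrt cW,c\lambda,\mu)$ and the inequality $\Phi_{ct}\le c\Phi_t$, respectively. For (c) and (d) we use

$$\frac{(G_1+G_2)(G_1+G_2)^*}{\mu_1+\mu_2}\preceq\frac{G_1G_1^*}{\mu_1}+\frac{G_2G_2^*}{\mu_2}.$$

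If $((W_1,W_2),\lambda,\mu)$ is admissible for the design $\theta\mapsto(A\theta,\sqrt\tau\theta)$, then $(W_1,\lambda,\mu+\lambda\tau)$ is admissible for $A$. This proves (c).

If $(W,\lambda,\mu)$ is admissible for $B'$ and $0<s<1$, then $(W,\frac\lambda{1-s},\frac\mu{1-s}+\frac{\|B-B'\|^2}s)$ is admissible for $B$. Its value is at most $\Phi_t/(1-s)+\|B-B'\|^2/s$, and minimizing over $s$ proves (d).

For (e), let $((W_1,W_2),\lambda,\mu)$ be admissible for $\theta\mapsto(A\theta,\sqrt\tau B\theta)$, with $p=\sqrt{\tau\Phi_t/2t}<1$. Then $\|\sqrt\tau W_2\|\le p$, so $J=(I-\sqrt\tau W_2)^{-1}$ has norm at most $a=1/(1-p)$. Since $JG=B-JW_1A$, the triple $(JW_1,a^2\lambda,a^2\mu)$ is admissible for $A$, with value at most $a^2\Phi_t$. ■

The next lemma is the usual rank reduction of semidefinite programming [15].

**Lemma 3.3** *Let $K_1,K_2,K_3\succeq0$, and let $Z\succeq0$ have finite rank. There is an $x$ in the range of $Z$ with $\langle x,K_ix\rangle\le\mathrm{tr}\,K_iZ$ for $i=1,2$ and $\langle x,K_3x\rangle=\mathrm{tr}\,K_3Z$.*

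**Proof.** Compress the $K_i$ to the range of $Z$. If $K_3$ does not vanish on $\ker(K_1+K_2)$, take $x$ in this kernel. Otherwise pass to its orthogonal complement, so that $K_1+K_2\succ0$.

The matrices $Z'\succeq0$ with $\mathrm{tr}\,K_iZ'=\mathrm{tr}\,K_iZ$, $i=1,2$, then form a compact convex set, and $\mathrm{tr}\,K_3Z'$ is maximal at an extreme point. A point of rank at least two is not extreme, because the symmetric matrices on its range form a space of dimension at least three. So some maximizer is $xx^*$. Shrink $x$ to obtain equality for $i=3$. ■

We can now compare $\rho$ with the optimal recovery radius of [14],

$$w(F,t)=\sup\{\|B\theta\|:\|\theta\|\le1,\ \|A\theta\|^2\le2t\}.$$

**Lemma 3.4** *For an orthogonal projection $\Pi_k$ of rank $k\ge1$,*

$$\rho(F,t)\le(1+\sqrt{k/2t})\,w(F,t)+\|B-\Pi_kB\|.$$

**Proof.** By Lemma 3.3, $w^2$ is the supremum of $\mathrm{tr}\,B^*BZ$ over finite-rank $Z\succeq0$ with $\mathrm{tr}\,Z\le1$ and $\mathrm{tr}\,FZ\le2t$. Since $Z=0$ satisfies these two constraints strictly, Lagrange duality gives $\lambda,\mu>0$ with $B^*B\preceq\lambda F+\mu I$ and $\mu+2\lambda t$ arbitrarily close to $w^2$.

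Hence $B=\sqrt\lambda J_1A+\sqrt\mu J_2$ with $J_1J_1^*+J_2J_2^*\preceq I$. For $s=\sqrt{k/2t}$, the triple $(\sqrt\lambda\,\Pi_kJ_1,(1+s)\lambda,\mu)$ is admissible for $\Pi_kB$ and has $L\le k/s$. Its value is at most $(1+s)^2(\mu+2\lambda t)$. Apply Lemma 3.2(d). ■

We turn to lower bounds. For the rest of this section all spaces have finite dimension, and $P_\theta=N(A\theta,I)$. For a centred Gaussian law $Q$ of $(\theta,y)$, put

$$\hat\theta=E_Q[\theta\mid y],\quad v=\theta-\hat\theta,\quad V(Q)=E_Q\|Bv\|^2,\quad \mathcal K(Q)=E_Q\,\mathrm{KL}(Q_{y\mid\theta}\,\|\,P_\theta).$$

Under $Q$ the vectors $v$ and $y$ are independent. Let $\mathcal Q_t$ be the set of such laws with $E_Q\|\theta\|^2\le1$ and $\mathcal K(Q)\le t$.

**Lemma 3.5** $\sup_{Q\in\mathcal Q_t}V(Q)\ge\rho(F,t)^2$.

**Proof.** Fix $\lambda_0,\mu_0>0$ and minimize $\Phi_t$ over admissible triples with $\lambda\ge\lambda_0$ and $\mu\ge\mu_0$. The sublevel sets are compact, so a minimizer exists. The objective is smooth near it. The constraints are convex, and they hold strictly for $W=0$ and large $\lambda,\mu$. Hence the Karush–Kuhn–Tucker conditions hold for the Lagrangian $\Phi_t+\mathrm{tr}\,Z(N+GG^*/\mu-I)$ with some $Z\succeq0$.

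Write $H=(I-N)^{-1}$. Complementary slackness and stationarity in $W$ read

$$(I-N-GG^*/\mu)Z=0,\qquad HW=Z(GA^*/\mu-W/\lambda).\tag{3}$$

The derivatives of the Lagrangian in $\mu$ and $\lambda$ are $1-a$ and $2(t-b)$, where

$$a=\mathrm{tr}(G^*ZG)/\mu^2\ge0,\qquad 2b=\mathrm{tr}\,HN-L+\mathrm{tr}(ZN)/\lambda\ge0 .$$

Both derivatives are nonnegative, and they vanish unless $\mu=\mu_0$ and $\lambda=\lambda_0$, respectively.

Let $u\sim N(0,Z)$ and $\zeta\sim N(0,I)$ be independent, and put $\Sigma=(I-W^*W/\lambda)^{-1}$, so that $W\Sigma=HW$. Let $Q$ be the law of

$$\theta=G^*u/\mu,\qquad y=A\theta-W^*u/\lambda+\Sigma^{1/2}\zeta .$$

By (3), $u=HG\theta$ is a function of $\theta$. Thus $\mathcal K(Q)=b\le t$ and $E\|\theta\|^2=a\le1$. Also by (3), $B\theta-Wy=u-W\Sigma^{1/2}\zeta$, and the covariance of this vector with $y$ is $Z(GA^*/\mu-W/\lambda)-W\Sigma=0$. It therefore equals $Bv$. Since $\mathrm{tr}\,Z=\mathrm{tr}\,ZN+\mu a$,

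$$V(Q)=\mathrm{tr}\,Z+\lambda\,\mathrm{tr}\,HN=\Phi_t-\mu(1-a)-2\lambda(t-b)\ge\rho^2-\mu_0-2\lambda_0t .$$

Let $\lambda_0,\mu_0\to0$. ■

We must now turn a mean squared error under $Q$ into a tail probability under $P_\theta$. The quadratic forms involved need not concentrate, and the following lemma takes the place of concentration.

**Lemma 3.6** *Let $z$ be standard Gaussian, let $K_1,K_2,K_3\succeq0$ have traces at most one, and let $0<\eta\le1/2$. With probability at least $\exp(-C\eta^{-2}\log(1/\eta))$,*

$$\langle z,K_iz\rangle\le\mathrm{tr}\,K_i+\eta\quad(i=1,2),\qquad\langle z,K_3z\rangle\ge\mathrm{tr}\,K_3-\eta .$$

**Proof.** Let $\gamma=\eta^2/168$, and let $Z$ project onto the eigenvectors of $K_1+K_2+K_3$ with eigenvalue above $\gamma$. Its rank is at most $3/\gamma$, and the vector $x_0$ given by Lemma 3.3 has $\|x_0\|^2\le3/\gamma$. Write $x=Zz$ and $z'=z-x$. Then

$$P(\|x-x_0\|\le\eta/6)\ge e^{-\|x_0\|^2/2}P(\|x\|\le\eta/6)\ge\exp(-C\eta^{-2}\log(1/\eta)),$$

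where the last bound follows by inscribing a cube in the ball. On this event each $\langle x,K_ix\rangle$ is within $\eta/2$ of $\langle x_0,K_ix_0\rangle$.

Given such an $x$, the remainder $2\langle x,K_iz'\rangle+\langle z',K_iz'\rangle$ has mean $\mathrm{tr}\,K_i(I-Z)$ and variance at most $4\gamma\langle x,K_ix\rangle+2\gamma\le7\gamma$. By Chebyshev's inequality, all three remainders are within $\eta/2$ of their means with probability at least $1/2$. ■

**Lemma 3.7** *Let $t$ exceed a suitable constant, $\eta=t^{-1/7}$ and $Q\in\mathcal Q_t$. Every estimator $\hat b$, possibly randomized, satisfies*

$$\int_{\|\theta\|^2\le1+4\eta}P_\theta\big(\|\hat b-B\theta\|^2\ge(1-\eta)V(Q)\big)\,Q(d\theta)\ge e^{-(1+5\eta)t}.$$

**Proof.** Under $Q$ we can write $y-A\theta=\Sigma^{1/2}\zeta+D\theta$, where $\Sigma\succ0$ and $\zeta$ is standard Gaussian and independent of $\theta$. Put $\chi=y-A\theta-\zeta$. The log-likelihood ratio of $Q_{y\mid\theta}$ to $P_\theta$ is

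$$\ell=\tfrac12\|\chi\|^2+\langle\chi,\zeta\rangle-\tfrac12\log\det\Sigma ,$$

and $2E\ell=\mathrm{tr}(\Sigma-I-\log\Sigma)+E\|D\theta\|^2\le2t$. Since $(\sqrt s-1)^2\le s-1-\log s$,

$$E\|\chi\|^2=\mathrm{tr}(\Sigma^{1/2}-I)^2+E\|D\theta\|^2\le2t,\qquad\mathrm{Var}\langle\chi,\zeta\rangle\le2E\|\chi\|^2\le4t.\tag{4}$$

Both $\chi$ and $\zeta$ are linear in $(v,y)$. Split $\chi=\chi_v+\chi_y$ accordingly, and write $U^\circ=U-E_QU$. Consider the conditions

1. $(\|v\|^2)^\circ\le\eta$, $\ (\|\chi_v\|^2)^\circ\le2\eta t$, $\ \|Bv\|^2\ge(1-\eta)V(Q)$;
2. $(\|\hat\theta\|^2)^\circ\le\eta$, $\ (\|\chi_y\|^2)^\circ\le2\eta t$, $\ |\langle\hat\theta,v\rangle|\le\eta$, $\ |\langle\chi_y,\chi_v\rangle|\le\eta t$;
3. $\langle\chi,\zeta\rangle^\circ\le\eta t$, both at $(v,y)$ and at $(-v,y)$.

By Lemma 3.6, condition 1 has probability at least $\exp(-Ct^{2/7}\log t)$.

Fix $v$ satisfying it, so that $\|v\|^2\le2$ and $\|\chi_v\|^2\le4t$. Each inequality in condition 2 confines $y$ to a closed symmetric convex set of probability at least $c\eta$. This follows from Markov's inequality for the first two, and from the Gaussian variance bounds $2$ and $8t^2$ for the last two. The Gaussian correlation inequality [19] states that the centred Gaussian measure of an intersection of such sets is at least the product of their measures. So condition 2 has conditional probability at least $c\eta^4$.

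A centred Gaussian quadratic form $U$ with variance at most $s^2$ satisfies $Ee^{U/(4s)}\le2$, as one sees by diagonalizing it. By (4), condition 3 fails with probability at most $4\exp(-t^{5/14}/8)$. Since $2/7<5/14$, the event $\mathcal E$ that all three conditions hold has $Q(\mathcal E)\ge2e^{-\eta t}$ for large $t$.

The reflection $v\mapsto-v$ preserves $Q$, $\mathcal E$ and $y$. At least one of the points $B(\hat\theta\pm v)$ lies at distance at least $\|Bv\|$ from $\hat b$. Hence

$$Q\big(\mathcal E,\ \|\hat b-B\theta\|^2\ge(1-\eta)V(Q)\big)\ge e^{-\eta t}.$$

On $\mathcal E$ we have $\|\theta\|^2\le1+4\eta$ and $\ell\le(1+4\eta)t$. Changing measure completes the proof. ■

For large $t$, put

$$t_1=t-6t^{6/7},\qquad\eta=t_1^{-1/7},\qquad c_1=\sqrt{1+4\eta},\tag{5}$$

so that $(1+5\eta)t_1\le t-1$. Apply Lemmas 3.5 and 3.7 at level $t_1$ to the parameter $c_1\theta$, whose design is $A/c_1$. By Lemma 3.2, $\rho(F/c_1^2,t_1)\ge\sqrt{t_1/t}\,\rho(F,t)$. Together with Lemma 3.1, this proves the following.

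**Theorem 3.1** *Let $\xi\sim N(0,I)$ and $t\ge1$. For arbitrary matrices $A$ and $B$, the infimum of the radii $\delta$ for which some estimator has $\sup_{\|\theta\|\le1}P_\theta(\|\hat b-B\theta\|>\delta)\le e^{-t}$ lies between $(1-Ct^{-1/7})\rho(F,t)$ and $\rho(F,t)$.*

For unbounded surfaces we need one more fact: additional observations that carry little information on average can be absorbed without changing the law of $\theta$.

**Lemma 3.8** *Let $Q\in\mathcal Q_t$, and let $A'$ be a random matrix with $EA'^*A'\preceq qF$. For each value of $A'$, enlarge the model by an independent observation $y'\sim N(A'\theta,I)$. With probability at least $3/4$ over $A'$, the law $Q$ extends to a law $Q'\in\mathcal Q_{(1+32q)t}$ for the enlarged model with $V(Q')\ge(1-32q)V(Q)$.*

**Proof.** Write $v=U^{1/2}z$, where $U$ is the covariance of $v$ and $z$ is standard Gaussian on its range. Conditioning $A\theta=y-\zeta-\chi$ on $v$ and using (4) gives $AU^{1/2}=J_1+J_2$, with $\|J_1\|\le1$ and $\mathrm{tr}\,J_2^*J_2\le2t$.

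Split $z=z_1+z_2$ according to whether the eigenvalues of $U^{1/2}FU^{1/2}$ exceed $4$ or not, and put $v_i=U^{1/2}z_i$. A unit eigenvector $x$ of the first kind has $\|AU^{1/2}x\|\le2\|J_2x\|$, so $E_Q\|Av_1\|^2\le8t$. The covariance $U_2$ of $v_2$ satisfies $U_2FU_2\preceq4U$.

Define $Q'$ by $y'=A'(\theta-v_1)+\zeta'$, with $\zeta'$ standard Gaussian and independent of $(\theta,y)$. By the chain rule, $\mathcal K$ increases by $\frac12E_Q\|A'v_1\|^2$, whose mean over $A'$ is at most $4qt$.

Given $y$, observing $y'$ amounts to observing $A'v_2+\zeta'$, whose covariance is at least $I$. So $V$ decreases by at most $\mathrm{tr}(BU_2A'^*A'U_2B^*)$, whose mean is at most $4qV(Q)$. Apply Markov's inequality to both quantities. ■

## 4 Approximation of Linear Functionals of Random Surfaces

We return to model (1), with $g\in\mathcal G$ and $B$ as in Section 2. The pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$. Let $q(M)$ be the least nonnegative number such that

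$$E\big[\langle h,X\rangle^2\mathbf 1_{\{\|X\|>M\}}\big]\le q(M)\,E\langle h,X\rangle^2\qquad\text{for all }h\in L_2(\mathcal D).$$

We make two assumptions.

**(A1)** $E[e^{s\varepsilon}\mid X]\le e^{s^2/2}$ for all real $s$.

**(A2)** $E\|X\|^2<\infty$, and $q(M)\to0$ as $M\to\infty$.

Assumption (A1) holds for *Gaussian noise*, meaning $N(0,1)$ noise independent of $X$. It also holds for conditionally centred noise bounded by one. Assumption (A2) holds for bounded surfaces. It also holds if $E\|X\|^2<\infty$ and $E\langle h,X\rangle^4\le K(E\langle h,X\rangle^2)^2$ for all $h$, since then $q(M)^2\le KP(\|X\|>M)$.

Fix $M_0$ with $q(M_0)\le1/2$, and let $M\ge M_0$. Below, $C_0$ denotes constants depending only on $M_0$. The constants $C$, and the meaning of "large $t$", depend only on $\mathcal D,\nu,M_0,M$.

Put $\Gamma=E(X\otimes X)$, $F=nB\Gamma B$ and $\Lambda(h)=-\log Ee^{-\langle h,X\rangle^2/2}$. Define

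$$\rho_n(t)=\rho(F,B,t),\qquad\omega_n(t)=\max\{\|h\|:h\in\mathcal G,\ n\Lambda(h)\le t\},\qquad\delta_n(t)=\max\{\rho_n(t),\omega_n(t)\}.\tag{6}$$

We now define the estimator for a target accuracy $\delta>\beta$. If $\delta\ge1$, take $\widehat S_\delta=0$, which never fails. Otherwise let

$$A\theta=(\langle B\theta,X_i\rangle)_{i\le n},\qquad\widehat F=A^*A,\qquad x=\sqrt{\delta^2-\beta^2}.$$

Among the triples admissible for $(A,\Pi B)$ with $W:\mathbf R^n\to S_d^r(\triangle)$, choose one whose score $(x^2-\mu)/(2\lambda)-L/2$ is within $1$ of the supremum, and set

$$\widehat S_\delta=W(Y_1,\dots,Y_n)^T\in S_d^r(\triangle).\tag{7}$$

This is a finite-dimensional problem. The supremum is nonnegative, as $W=0$, $\mu=1$, $\lambda\to\infty$ shows. It is finite, because $\|\Pi B\|=1$ and so a positive score forces $\sqrt\lambda\|A\|\ge1-x$. Triples with rational coordinates approach it, so the choice can be made measurably.

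Let $T(x)=\sup\{s>0:\rho(\widehat F,B,s)<x\}$, with $\sup\emptyset=0$. By Lemma 3.2(a), the supremum of the scores is at least $T(x)$. Since $\|\widehat S_\delta-g\|^2\le\|\widehat S_\delta-\Pi g\|^2+\beta^2$, Lemma 3.1 applied conditionally on the surfaces gives

$$\sup_{g\in\mathcal G}P(\|\widehat S_\delta-g\|>\delta)\le Ee^{1-T(x)}.\tag{8}$$

To bound the right side we need three lemmas. A superscript $M$ refers to the truncated surface $X\mathbf 1_{\{\|X\|\le M\}}$.

**Lemma 4.1** *For $c\ge1$ we have $\omega_n(ct)\le c^{C_0}\omega_n(t)$ and $\delta_n(ct)\le c^{C_0}\delta_n(t)$. Moreover $\delta_n^M(t)\le(1+C_0q(M))\delta_n(t)$.*

**Proof.** Let $h\in\mathcal G$, $U=\langle h,X\rangle^2/2$ and $c_0=\frac12e^{-M_0^2/2}$. The choice of $M_0$ gives

$$EU\le M_0^2,\qquad E[Ue^{-U}\mathbf 1_{\{\|X\|\le M_0\}}]\ge c_0EU.\tag{9}$$

For $0<s\le1$, the function $\phi(s)=\Lambda(\sqrt sh)$ satisfies $\phi'(s)\ge E[Ue^{-U}]\ge c_0\phi(s)/s$, by (9) and Jensen's inequality. Hence $\phi(s)\le s^{c_0}\phi(1)$, which gives $\omega_n(ct)\le c^{1/(2c_0)}\omega_n(t)$. Lemma 3.2(b) handles $\rho_n$.

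Next, (9) gives $\Lambda^M(h)\ge E(1-e^{-U^M})\ge c_0EU$, and

$$\Lambda(h)-\Lambda^M(h)\le\frac{E(U-U^M)}{Ee^{-U}}\le q(M)e^{M_0^2}EU .$$

Thus $\omega_n^M(t)\le\omega_n((1+C_0q(M))t)$. Also $F^M\succeq(1-q(M))F$. The last assertion now follows from the first and from Lemma 3.2(a),(b). ■

**Lemma 4.2** *Suppose $\|X\|\le M$, $0<\gamma\le1$ and $a\ge0$. Each of the two inequalities*

$$\pm(\widehat F-F)\preceq\gamma F+\gamma^{-1}M^2(aB^2+I)$$

*fails with probability at most $Ce^{-a}$.*

**Proof.** For independent bounded symmetric random matrices $Z_i$ and a fixed symmetric matrix $H$, iterating [20, Corollary 3.3] gives

$$E\,\mathrm{tr}\exp\Big(H+\sum Z_i\Big)\le\mathrm{tr}\exp\Big(H+\sum\log Ee^{Z_i}\Big).$$

Let $U_i$ be the compression of $X_i\otimes X_i/M^2$ to $\mathcal V_k$, and let $s=\pm\gamma$. Since $0\preceq U_i\preceq I$, we have $\log Ee^{sU_i}\preceq(e^s-1)EU_i\preceq(s+s^2)EU_i$.

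Take $Z_i=sU_i$ and $H=-n(s+s^2)EU_1-aI-B^{-2}$ on $\mathcal V_k$. Then $H+\sum Z_i$ has a positive eigenvalue with probability at most $e^{-a}\sum_je^{-1/b_j^2}\le Ce^{-a}$. These events increase with $k$. Multiply on both sides by $B$ and let $k\to\infty$. ■

**Lemma 4.3** *Suppose $\|X\|\le M$ and $t\ge1$. If $x\ge(1+Ct^{-1/10})\delta_n(t)$, then $Ee^{-T(x)}\le e^{-t-1}$.*

**Proof.** By Lemma 4.1 we may assume that $t$ is large.

*Case 1: $\rho_n(t)\le t^{-3/20}$.* Put $\gamma=t^{-1/10}$, $\tau_1=2tM^2/\gamma$ and $\tau_2=M^2/\gamma$. By Lemma 4.2, outside an event of probability $Ce^{-2t}$ we have $\widehat F+\tau_1B^2+\tau_2I\succeq(1-\gamma)F$. Lemma 3.2(a)–(c) then gives

$$\rho_+:=\rho(\widehat F+\tau_1B^2,t+2)\le\rho((1-\gamma)F,t+2+\tau_2/2)\le(1+C\gamma)\rho_n(t).$$

Since $\rho_+\sqrt{\tau_1/t}\le C\gamma$, Lemma 3.2(e) yields $\rho(\widehat F,t+2)\le(1+C\gamma)\rho_n(t)$. This is less than $x$ if the constant in the statement is large enough. Hence $Ee^{-T(x)}\le e^{-t-2}+Ce^{-2t}\le e^{-t-1}$.

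*Case 2: $\rho_n(t)>t^{-3/20}$.* Put $k=\lceil\sqrt t\rceil$, $u=t^{-1/4}+b_{k+1}\le Ct^{-1/4}$ and $t'=t+t^{9/10}$. A net of the unit ball of $\mathcal V_k$ shows that $\mathcal G$ is covered by at most $(3t^{1/4})^k$ closed $L_2$ balls of radius $u$. Keep those that contain a point of norm at least $\omega_n(t')+3u$.

For the $j$th ball kept, let $\Theta_j$ be the set of $\theta$ with $\|\theta\|\le1$ and $B\theta$ in that ball, and discard empty sets. Each $\Theta_j$ is closed and convex, and $n\Lambda(B\theta)>t'$ on it. Put $f_j=\inf_{\Theta_j}\frac12\|A\theta\|^2$ and $f=\min_jf_j$, with $\min\emptyset=\infty$.

If $t^{3/4}\le s<f$, then $w(\widehat F,s)\le\omega_n(t')+3u$. Lemmas 3.4 and 4.1, together with $t^{-1/4}\le t^{-1/10}\delta_n(t)$, give

$$\rho(\widehat F,s)\le(1+t^{-1/8})(\omega_n(t')+3u)+b_{k+1}<x .$$

Therefore $T(x)\ge f-t^{3/4}$.

To bound $f_j$ uniformly in $n$ we use online gradient descent, as in [2]. Let $\ell_i(\theta)=\frac12\langle B\theta,X_i\rangle^2$ and $\gamma=t^{-1/2}$. Start from a fixed $\theta_1\in\Theta_j$, and let $\theta_{i+1}$ be the projection of $\theta_i-\gamma\nabla\ell_i(\theta_i)$ onto $\Theta_j$. For $\theta\in\Theta_j$, convexity and $\|\nabla\ell_i\|^2\le2M^2\ell_i$ give

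$$\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2\gamma(\ell_i(\theta_i)-\ell_i(\theta))+2\gamma^2M^2\ell_i(\theta_i).$$

Summing, we get $f_j\ge(1-\gamma M^2)\sum_i\ell_i(\theta_i)-2/\gamma$.

Since $\theta_i\in\Theta_j$ depends only on $X_1,\dots,X_{i-1}$, successive conditioning gives $E\exp(-\sum_i\ell_i(\theta_i))\le e^{-t'}$. By Jensen's inequality, $Ee^{-f_j}\le e^{-t'+C\sqrt t}$. Consequently

$$Ee^{-T(x)}\le e^{t^{3/4}}(3t^{1/4})^ke^{-t'+C\sqrt t}\le e^{-t-1}.\qquad■$$

For general $X$ we have $\widehat F\succeq\widehat F^M$, and hence $T\ge T^M$. Lemmas 4.1 and 4.3 give

$$Ee^{-T(x)}\le e^{-t-1}\qquad\text{whenever }x\ge(1+C_0q(M)+Ct^{-1/10})\delta_n(t).\tag{10}$$

With (8), this is the upper bound.

We now show that it cannot be improved. Suppose that the noise is Gaussian and that an estimator $\hat g$ satisfies

$$\sup_{g\in\mathcal G}P(\|\hat g-g\|>\delta)\le e^{-t}.\tag{11}$$

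We may assume that $t$ is large and $q=q(M)\le1/64$, since otherwise the lower bound stated below is vacuous for suitable constants.

*Comparison with $\omega_n$.* Let $h\in\mathcal G$ satisfy $n\Lambda(h)\le t-\log(6t)$, and put $U^2=\sum_i\langle h,X_i\rangle^2$ with $U\ge0$. Suppose that $\delta<(1-1/t)\|h\|$. Then the closed balls of radius $\delta$ about $\pm(1-1/t)h$ are disjoint. Given the surfaces, the Neyman–Pearson lemma bounds the average failure probability at these two slopes from below by

$$P\big(N(0,1)>(1-1/t)U\mid U\big)\ge\frac{e^{-((1-1/t)U+1/t)^2/2}}{t\sqrt{2\pi}}\ge\frac{e^{-U^2/2}}{5t}.$$

The last expression has expectation at least $\frac65e^{-t}$, contradicting (11). By Lemma 4.1,

$$\delta\ge(1-1/t)\,\omega_n(t-\log(6t))\ge(1-Ct^{-1/7})\,\omega_n(t).\tag{12}$$

*Comparison with $\rho_n$.* Take $t_1,\eta,c_1$ from (5), and put $s=t_1/(1+32q)$. We consider only the slopes $g=B\theta/c_1$ with $\theta\in\mathcal V_k$. They lie in $\mathcal G$ when $\|\theta\|^2\le1+4\eta$.

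By Lemma 4.2, for a suitable $\tau=C/\eta$, we have $\widehat F^M\preceq(1+\eta)F+\tau I$ with probability at least $3/4$. Let $F_k$ and $B_k$ be the compressions of $(1+\eta)F+\tau I$ and $B$ to $\mathcal V_k$. For the model $y\sim N(F_k^{1/2}\theta,I)$, Lemma 3.5 provides a law $Q\in\mathcal Q_s$ with $V(Q)\ge(1-\eta)\rho(F_k,B_k,s)^2$. This law does not depend on the sample.

Split the design matrix of $\theta$ into the rows $A''$ with $\|X_i\|\le M$ and the remaining rows $A'$. Then $EA'^*A'\preceq qF_k$. With probability at least $1/2$, both $A''^*A''\preceq F_k$ and the conclusion of Lemma 3.8 hold. Fix such a sample of surfaces.

We have $A''=JF_k^{1/2}$ for a contraction $J$. For an independent standard Gaussian vector $z$, the vector $Jy+(I-JJ^*)^{1/2}z$ has the law of the responses belonging to $A''$. Thus $c_1\Pi_k\hat g$ can be regarded as a randomized estimator of $B_k\theta$ based on $(y,y')$, and Lemma 3.7 applies to it with $Q'\in\mathcal Q_{t_1}$.

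The law of $\theta$ under $Q'$ is the same for all these samples, so we may integrate over the surfaces. Since $\frac12e^{1-t}>e^{-t}$, (11) forces

$$c_1^2\delta^2\ge(1-\eta)^2(1-32q)\,\rho(F_k,B_k,s)^2 .$$

Extend $F_k$ and $B_k$ by zero to $L_2$, which does not increase $\rho$. As $F$ is compact, $F_k\preceq(1+\eta)F+(\tau+1)I$ for large $k$. Lemma 3.2 gives

$$\rho(F_k,B_k,s)\ge\Big(\frac{s-(\tau+1)/2}{(1+\eta)t}\Big)^{1/2}\rho_n(t)-b_{k+1}.$$

Letting $k\to\infty$, we obtain

$$\delta\ge(1-C_0q-Ct^{-1/7})\,\rho_n(t).\tag{13}$$

Inequalities (8), (10), (12) and (13) prove our main result.

**Theorem 4.1** *Assume (A1) and (A2), and let $\delta_n(t)$ be given by (6). For $M\ge M_0$ and $t\ge1$ put*

$$\alpha=C_0\,q(M)+Ct^{-1/10},$$

*where $C_0$ depends only on $M_0$, and $C$ only on $\mathcal D,\nu,M_0,M$. The following hold for every $n\ge1$ and every triangulation.*

*(i) If $\delta^2\ge(1+\alpha)^2\delta_n(t)^2+\beta^2$, the spline estimator (7) satisfies*

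$$\sup_{g\in\mathcal G}P(\|\widehat S_\delta-g\|>\delta)\le e^{-t}.$$

*(ii) If the noise is Gaussian and $0\le\delta<(1-\alpha)\delta_n(t)$, then every estimator $\hat g$, even one that uses the law of $X$, satisfies*

$$\sup_{g\in\mathcal G}P(\|\hat g-g\|>\delta)>e^{-t}.$$

Letting $t\to\infty$ and then $M\to\infty$ shows that the minimax quantile is $(1+o(1))\delta_n(t)$, uniformly in $n$. Splines attain it as soon as $|\triangle|^\nu=o(\delta_n(t))$ with angles bounded below. If $\|X\|\le M$, we may take $M_0=M$. Then $\alpha=Ct^{-1/10}$, with one constant for all laws bounded by $M$.

We next fix the accuracy and let $n$ grow, which is the setting of [5].

**Theorem 4.2** *Assume (A1) and (A2). Let $0<\delta<1$, and let the triangulations satisfy $\beta\to0$ as $n\to\infty$. Put $\mathcal I(\delta)=\min\{\Lambda(h):h\in\mathcal G,\ \|h\|\ge\delta\}$. Then*

$$\limsup_{n\to\infty}\frac1n\log\sup_{g\in\mathcal G}P(\|\widehat S_\delta-g\|>\delta)\le-\mathcal I(\delta).$$

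*For Gaussian noise, the corresponding lower limit is at least $-\mathcal I(\delta)$ for every sequence of estimators. If no nonzero element of $\mathcal G$ is almost surely orthogonal to $X$, then $\mathcal I(\delta)>0$.*

**Proof.** The set $\mathcal G$ is compact and $\Lambda$ is continuous, which gives the last assertion.

Let $0<\tau<\mathcal I(\delta)$, so that $\omega_n(\tau n)=\omega_1(\tau)<\delta$. Jensen's inequality gives $\Lambda(h)\le\frac12\langle h,\Gamma h\rangle$, and hence $w(F,\tau n)\le\omega_1(\tau)$. By Lemma 3.4, $\delta_n(\tau n)\to\omega_1(\tau)$. Theorem 4.1(i), with $M$ large, bounds the failure probability by $e^{-\tau n}$ for large $n$.

Now let $\tau>\mathcal I(\delta)$, and let $h=\sum b_j\theta_j\psi_j$ be a minimizer. Keeping signs, replace $\theta_1^2$ by $(1-s)\theta_1^2+s$ and every other $\theta_j^2$ by $(1-s)\theta_j^2$. The new function lies in $\mathcal G$, has squared norm $(1-s)\|h\|^2+s>\delta^2$, and tends to $h$ as $s\downarrow0$. Thus $\omega_1(\tau)>\delta$, and Theorem 4.1(ii) applies with $t=\tau n$ for large $M$ and $n$. ■

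## 5 Approximation based on Discretely Observed Surfaces

Suppose, as in [5], that each surface is recorded only at design points and is replaced by a spline fit $S_{X_i}$ computed from those values. Fix $0<\gamma\le1$ and assume that

$$\|X-S_X\|\le\gamma\sqrt{t/n}\quad\text{almost surely}.\tag{14}$$

Let $\widetilde S_\delta$ be the estimator (7) built from the pairs $(S_{X_i},Y_i)/\sqrt{1+\gamma}$, and let $\widetilde F$ and $\widetilde T$ be the corresponding quantities.

The noise vector of these data is $\xi=(\varepsilon+u)/\sqrt{1+\gamma}$, where $u_i=\langle g,X_i-S_{X_i}\rangle$ and $\|u\|\le\gamma\sqrt t$. Conditionally on the surfaces,

$$\log Ee^{\langle a,\xi\rangle}\le\frac{\|a\|^2}{2(1+\gamma)}+\frac{\gamma\sqrt t\,\|a\|}{\sqrt{1+\gamma}}\le\frac{\|a\|^2}2+\frac{\gamma t}2 .$$

So Lemma 3.1 applies with $K=e^{\gamma t/2}$.

Condition (14) also gives $\widehat F\preceq(1+\gamma)^2(\widetilde F+\gamma tI)$. By Lemma 3.2, $\rho(\widetilde F,s)\le(1+\gamma)\rho(\widehat F,s+\gamma t/2)$, and therefore $\widetilde T((1+\gamma)x)\ge T(x)-\gamma t/2$. For $\delta^2=(1+\gamma)^2x^2+\beta^2$, the failure probability is thus at most $e^{1+\gamma t}Ee^{-T(x)}$. Applying (10) at level $(1+\gamma)t$, and then Lemma 4.1, we obtain the following.

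**Theorem 5.1** *Assume (A1), (A2) and (14). If $\delta^2\ge(1+C_0\gamma)^2(1+\alpha)^2\delta_n(t)^2+\beta^2$, then*

$$\sup_{g\in\mathcal G}P(\|\widetilde S_\delta-g\|>\delta)\le e^{-t}.$$

Theorem 4.1(ii) also applies to estimators that see only the discrete values. Hence the optimal constant is unchanged when the fitting error is $o(\sqrt{t/n})$.

## 6 Examples

### 6.1 Polynomial spectra

Suppose that $b_j^2\asymp j^{-\nu}$ and $\Gamma\psi_j=\gamma_j\psi_j$ with $\gamma_j\asymp j^{-a}$, $a>1$, and keep $t$ fixed. By (9), $\Lambda(h)\ge\frac{c_0}2\langle h,\Gamma h\rangle$ on $\mathcal G$. Splitting $h$ at frequency $k$ gives

$$\omega_n(t)^2=O\big(\min_k(k^a/n+k^{-\nu})\big)=O(n^{-\nu/(\nu+a)}).$$

On the other hand $\Phi_t\ge\|G\|^2+\mathrm{tr}\,WW^*$. So $\rho_n(t)^2$ is at least the linear minimax risk of the associated sequence model, which has the larger order $n^{-\nu/(\nu+a+1)}$ [17]. The term $\rho_n$ therefore cannot be dropped from (6).

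### 6.2 Gaussian surfaces

Let $X$ be centred Gaussian with any injective covariance $\Gamma$. Then $\Lambda(h)=\frac12\log(1+\langle h,\Gamma h\rangle)$, and the optimal exponent is

$$\mathcal I(\delta)=\tfrac12\log(1+s_\delta),\qquad s_\delta=\min\{\langle h,\Gamma h\rangle:h\in\mathcal G,\ \|h\|\ge\delta\}>0 .$$

By Lemma 3.4, $\limsup_n\rho_n(\tau n)<\delta$ for every $0<\tau<s_\delta/2$. The term $\rho_n$ alone would thus predict an exponent of at least $s_\delta/2$, which is strictly larger than $\mathcal I(\delta)$. Hence $\omega_n$ cannot be dropped either.
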